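# Twin-Solver: The Approximation Ratio That Can Be Learned from Approximate Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

In undetermined stochastic combinatorial optimization (USCO), a learner sees inputs paired with $\alpha$-approximate solutions of an unknown objective. Every training solution carries a guarantee on its own input. We ask what guarantee the predictions can carry on theirs. For sample sizes that do not grow with the combinatorial spaces, we answer with a variational formula for the optimal risk, which covers every continuous monotone loss and every list size. It shows that any ratio below $\alpha^2$ can be learned on almost all inputs, and no ratio above $\alpha^2$ can. Between $\alpha^2$ and $\alpha$, the optimal failure probability is a staircase through the Turán values $1/4,1/3,3/8,\dots$. We also consider polynomial-time learners that call a $\beta$-approximation oracle and output lotteries over solutions. For them the threshold is exactly $(\alpha\beta)^2$. Hence it is $\alpha^4$ when one oracle both produces the samples and serves the learner.

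## 1 Introduction

Tong [1] introduced USCO problems, in which the objective is an average over configurations drawn from an unknown distribution and the only data are input-solution pairs. The main theorem there gives a ratio of about $\alpha^2/2$ on most inputs. It is an existence result: some weighting of random configurations has this ratio, but the loss that would identify the weighting cannot be observed. This leaves open which guarantee on individual inputs can actually be learned.

Apprenticeship learning and inverse optimization match the demonstrator *on average*. For $\alpha=1$ that settles the matter, since no input can compensate for another. For $\alpha<1$ it does not: a predictor with mean ratio $\alpha$ may be worthless on a $1-\alpha$ fraction of the inputs. We therefore study the distribution of the ratio.

**Twin-Solver.** Imagine a twin of the demonstrator, whose solution value is an independent draw from the same distribution. The two values are within a factor $\alpha$ of each other, and the demonstrator is within a factor $\alpha$ of the optimum. Our learner does as well as such a twin, although it never observes the true objective or models the demonstrator. It plays a zero-sum comparison game judged by small random batches of configurations.

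**Theoretical analysis.** We prove that the twin is optimal (Theorems 1 and 2). Table 1 gives the smallest achievable probability that the ratio falls below $\rho$. These values are approached with a number of samples independent of the input, solution and configuration spaces. Improving on them requires $\Omega(\log|\mathcal Y|)$ samples, where $\mathcal Y$ is the solution space.

| $\rho$ | $(0,\alpha^2)$ | $(\alpha^2,\alpha^{3/2})$ | $(\alpha^{3/2},\alpha^{4/3})$ | $(\alpha^{q/(q-1)},\alpha^{(q+1)/q})$ | $(\alpha,1]$ |
|---|---|---|---|---|---|
| failure probability | $0$ | $1/4$ | $1/3$ | $(q-1)/(2q)$ | $1$ |

*Table 1: The optimal trade-off for a single prediction.*

**Learning with an oracle.** With a $\beta$-approximation oracle, we obtain ratio $(\alpha\beta)^2-\epsilon$ on almost all inputs, in polynomial time for fixed accuracy and range (Theorem 3). Any larger constant requires exponentially many samples or queries (Theorem 4). In particular, the barrier $\alpha^2$ persists for efficient learners even with an exact oracle and polynomially many samples. All proofs are in the appendix.

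## 2 Preliminaries

### 2.1 USCO problems

A problem consists of finite spaces $\mathcal X,\mathcal Y,\mathcal C$ of inputs, solutions and configurations, and a function $f:\mathcal X\times\mathcal Y\times\mathcal C\to[A,B]$ with $A>0$. Put $R=B/A$. For weights $w\ge0$ on $\mathcal C$, let
$$F(x,y,w)=\sum_c w(c)f(x,y,c).$$
The objective is $F(x,y)=F(x,y,\phi_{true})$ for an unknown distribution $\phi_{true}$, and $\mathrm{OPT}(x)=\max_yF(x,y)$.

The learner has a reference distribution $\phi_{em}$. As in [1], its quality is measured by $C=\max_c\phi_{true}(c)/\phi_{em}(c)$. We also use the smaller quantity $\Delta=\mathrm{KL}(\phi_{true}\|\phi_{em})\le\ln C$.

**Oracle.** A $\beta$-oracle is a map $O$ with $F(x,O(x,w),w)\ge\beta\max_yF(x,y,w)$ for all $x$ and all $w\ge0$.

### 2.2 Learning settings

The learner receives $m$ independent pairs $(x_t,y_t)$ from an unknown distribution under which $F(x,y)\ge\alpha\,\mathrm{OPT}(x)$ always holds. Nothing else is assumed about the demonstrator. On a fresh input $x$, the learner returns $k$ solutions, where $k=1$ is the main case. Its *ratio* is
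$$r=\max_{i\le k}F(x,\hat y_i)\big/\mathrm{OPT}(x).$$

A *loss* is a non-increasing function $\psi:(0,\infty)\to[0,1]$, and the *risk* is $\mathcal L=\mathbb E\,\psi(r)$. Expectations and probabilities are over the samples, the test input and the learner's coins. The approximation loss of [1] is $\psi(r)=(1-r)_+$. The failure probability at level $\rho$ corresponds to $\psi(r)=\mathbf 1[r<\rho]$.

The *twin risk* is
$$\Lambda_k(\alpha,\psi)=\sup_\nu\ \mathbb E\,\psi\!\left(\alpha\,\frac{\max(V_1,\dots,V_k)}{V_0}\right),\tag{1}$$
where $V_0,\dots,V_k$ are independent with law $\nu$, and $\nu$ ranges over the finitely supported distributions on $[\alpha,1]$.

## 3 A learning framework

In this section the learner knows $f$, and computation is unrestricted.

### 3.1 Twin-Solver

Fix $\epsilon,\delta\in(0,1)$ and $\eta\in(0,1]$, and put
$$a=(1-\epsilon)\alpha,\qquad \lambda=\frac{\eta}{2(k+1)},\qquad s=\left\lceil\frac{12R}{\epsilon^2}\ln\frac{15(k+1)^2}{\delta}\right\rceil .$$
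For $v:\mathcal Y\to(0,\infty)$, a demonstration $y$ and a list $\hat y\in\mathcal Y^k$, define
$$G_v(y,\hat y)=\psi(u)-(k+1)\mathbf 1[u>1],\qquad\text{where } u=a\,\frac{\max_iv(\hat y_i)}{v(y)}.\tag{2}$$
If $v$ is close to the objective, then $u$ is a lower bound on the ratio. A value $u>1$ is therefore evidence against $v$.

A *batch* is a tuple $\theta=(c_1,\dots,c_s)\in\mathcal C^s$. It gives the score $v_{\theta,x}(y)=\frac1s\sum_if(x,y,c_i)$. Twin-Solver maintains a distribution over batches.

- **Step 1.** Set $P_1=\phi_{em}^{\otimes s}$.
- **Step 2.** Given $x_t$, choose a distribution $\mu_t$ on $\mathcal Y^k$ that minimizes $\max_y\mathbb E_{\theta\sim P_t}\mathbb E_{\hat y\sim\mu_t}G_{v_{\theta,x_t}}(y,\hat y)$.
- **Step 3.** Given $y_t$, put $g_t(\theta)=\mathbb E_{\hat y\sim\mu_t}G_{v_{\theta,x_t}}(y_t,\hat y)$, and set $P_{t+1}(\theta)\propto P_t(\theta)(1+\lambda g_t(\theta))$.
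- **Inference.** Draw $t$ uniformly from $\{1,\dots,m+1\}$ and run Steps 2 and 3 on the first $t-1$ samples. Apply Step 2 to the test input and output $\hat y\sim\mu_t$.

### 3.2 Generalization bound

#### 3.2.1 General loss

**Theorem 1.** *If $m\ge5(k+1)s\Delta/(\eta\delta)$, then Twin-Solver satisfies*
$$\mathcal L\le(1+\eta)\,\Lambda_k\big((1-\epsilon)\alpha,\psi\big)+\delta .$$

**Theorem 2.** *Fix $\alpha\in(0,1)$, $k$, $\psi$ and $\delta>0$. There is a constant $C_0$ such that, for all large $n$, some problem with $R=2/\alpha^2$, $\ln|\mathcal Y|=\Theta(n)$ and uniform $\phi_{em}$ has the following property. Every learner with $m\le n/2$ samples has*
$$\mathcal L\ge\Lambda_k(\alpha,\psi)-\delta$$
*for some $\phi_{true}$ with $C\le C_0$, uniform inputs, and a deterministic $\alpha$-approximate demonstrator.*

The idea behind Theorem 2 can be seen with two options of values $1$ and $\alpha$. On half of the inputs, a hidden solution of value $1/\alpha$ is also available. The demonstrator shows the better option on those inputs and the worse one elsewhere, so its ratio is always $\alpha$. A learner that cannot tell the two kinds of input apart cannot tell the options apart either. With probability $1/4$ it takes the worse option when the hidden solution is available, and its ratio is then $\alpha^2$.

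To combine the theorems, fix $\alpha<1$ and $R\ge2/\alpha^2$. Let $\mathcal L(m,C)$ be the largest minimax risk with $m$ samples, over all problems with range ratio at most $R$ and density ratio at most $C$. The *optimal dimension-free risk* is $\mathcal L^*=\sup_C\inf_m\mathcal L(m,C)$. Theorems 1 and 2 give
$$\Lambda_k(\alpha,\psi)\le\mathcal L^*\le\lim_{a\uparrow\alpha}\Lambda_k(a,\psi).\tag{3}$$
For continuous $\psi$ the two sides agree. Indeed, replacing each $V_i\in[a,1]$ by $\max(V_i,\alpha)$, and $a$ by $\alpha$, changes the argument of $\psi$ by an amount that tends to zero uniformly.

#### 3.2.2 Approximation loss

Define
$$p_{1,k}=0,\qquad p_{q+1,k}=\frac1{k+1}\left(\frac{k}{(k+1)(1-p_{q,k})}\right)^k .$$
In particular $p_{q,1}=(q-1)/(2q)$.

**Corollary 1.**

1. *Let $\psi(r)=\mathbf 1[r<\rho]$ with $0<\rho<\alpha$, and suppose that $\ln(1/\alpha)/\ln(\alpha/\rho)$ is not an integer. If $q$ is its ceiling, then $\mathcal L^*=p_{q,k}$. For $\rho>\alpha$, $\mathcal L^*=1$.*
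2. *With $k=1$ and $m=O\big(\frac{R\Delta}{\epsilon^2\delta}\log\frac2\delta\big)$, Twin-Solver has ratio at least $(1-\epsilon)^2\alpha^2$ with probability at least $1-\delta$.*
3. *For $k=1$, the best dimension-free value of $\mathbb E[r]$ is $\alpha$, and that of $\mathbb E[1/r]$ is $\big(\frac{1+\alpha}{2\alpha}\big)^2$.*

Lists do not move the threshold. Just above $\alpha^2$, the optimal failure probability is $p_{2,k}=k^k/(k+1)^{k+1}>0$.

**Remark 1.** The order $\log|\mathcal Y|$ in Theorem 2 is tight. Take $k=1$ and $s=O(R\epsilon^{-2}\log(2|\mathcal Y|/\delta))$, so that a batch from $\phi_{true}$ is likely to be accurate on all of $\mathcal Y$. Replace (2) by
$$\mathbf 1[v(\hat y)<a\max v]-\mathbf 1[v(y)<a\max v].$$
This payoff is antisymmetric, so the game has value zero. The proof of Theorem 1 then gives ratio $(1-\epsilon)^2\alpha$ with probability $1-\delta$ from $O(s\Delta/\delta)$ samples. This variant is essentially the learner of Joshi et al. [5], applied to batches.

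## 4 Learning with an oracle

Step 2 ranges over all of $\mathcal Y$. We now consider *black-box* learners. They access the problem only by calling a $\beta$-oracle and by evaluating vectors $\mathcal K(x,y)=(f(x,y,c))_{c\in\mathcal C}$. The output is an explicitly listed *lottery* $\mu$ over solutions, whose ratio is
$$r=F(x,\mu)/\mathrm{OPT}(x),\qquad F(x,\mu)=\mathbb E_{y\sim\mu}F(x,y).$$
This is the usual guarantee of a randomized approximation algorithm, required input by input. Remark 3 shows that lotteries are necessary. Write $\gamma=\alpha\beta$.

**Theorem 3.** *Let $d=|\mathcal C|\ge2$ and $\epsilon,\delta\in(0,1)$. There is a black-box learner with*
$$\Pr[r\ge\gamma^2-\epsilon]\ge1-\delta .$$
*It uses $\mathrm{poly}(R/(\epsilon\delta))\ln d$ samples, and $d^{O(R^2\epsilon^{-2}\log(2R/(\epsilon\delta)))}$ queries and arithmetic operations.*

The learner first builds a short list that usually contains a solution of ratio about $\gamma$. It cannot recognize that solution, and hedging over the list costs the second factor $\gamma$. The next theorem shows that both factors must be paid.

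**Theorem 4.** *Fix $\alpha,\beta\in(0,1]$ with $\gamma<1$, and $\epsilon\in(0,1)$. There is $c_0>0$ such that, for all large $n$, there is a family of instances with $\beta$-oracles and $\alpha$-approximate demonstrators with these properties.*

- *The instances share their spaces, and $\ln|\mathcal X|$, $\ln|\mathcal Y|$ and $|\mathcal C|$ are $O(n)$.*
- *They have $R=4/\gamma^2$, and $C=O(1)$ for uniform $\phi_{em}$.*
- *Every black-box learner with at most $2^{c_0n}$ samples, queries and listed solutions has, on some instance,*
$$\Pr[r\le\gamma^2+\epsilon]\ge\epsilon/11 .$$

*If $\beta\le\alpha$, the demonstrations can be taken to be the oracle's own answers $O(x,\phi_{true})$.*

For $\alpha=\beta$, the setting of [1], the threshold is thus $\alpha^4$. When $\alpha<1/\sqrt2$ this is below $\alpha^2/2$. The ratio in the existence theorem of [1] is then out of reach of every efficient black-box learner.

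**Remark 2.** Theorem 3 extends to exponentially large $\mathcal C$ through the random configurations of [1]. Draw $K=\lceil12CR\epsilon^{-2}\ln(2|\mathcal X||\mathcal Y|/\delta)\rceil$ configurations from $\phi_{em}$. By the Chernoff bound, with probability $1-\delta$ the weights $\phi_{true}(c_i)/(K\phi_{em}(c_i))$ reproduce every $F(x,y)$ within a factor $1\pm\epsilon/2$. The demonstrations are then $(1-\epsilon)\alpha$-approximate for the normalized weights. Theorem 3 with $d=K$ gives true ratio at least $\gamma^2-4\epsilon$ with probability $1-2\delta$.

**Remark 3.** For $\alpha<1$, a black-box learner that returns one solution has no nontrivial guarantee on almost all inputs. Take $N>1/(1-\alpha)$, $0<A<\alpha$, $\mathcal C=[N]$, uniform inputs in $\{0,1\}^n$, and $\mathcal Y=[N]\sqcup\{0,1\}^n$. Option $j$ has value $A$ in configuration $j$ and value $1$ in the others. For each input, one independent random string has constant value $\alpha$ and is demonstrated. All other strings have value $A$.

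Under any distribution on $\mathcal C$, some option has value at least $1-1/N>\alpha$, so an exact oracle never returns a string. Let $\phi_{true}$ be a random point mass. The learner's view is independent of it, and $2^{o(n)}$ samples and queries find the test input's string with probability $o(1)$. So the ratio is $A=1/R$ with probability at least $1/N-o(1)$.

## 5 Further discussions

**Related work.** The model comes from [1] and is developed further in [2]. Apprenticeship learning [3, 4] competes with the demonstrator's expected value. Joshi et al. [5] obtain fast rates for finite reward classes. Chakraborty and Ma [6] treat lists and arbitrary demonstrators, and Dewasurendra [7] treats infinite classes through covering numbers. Online inverse optimization [8] now has regret bounds that tolerate suboptimal feedback [9, 10]. For suboptimal demonstrators, these results bound expected or cumulative gaps. Lazzati and Metelli [11] match the distribution of returns, which does not control the ratio to each input's optimum.

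The closest earlier guarantee comes from applying [5] to the binary reward "is $\alpha$-approximate". It searches all of $\mathcal Y$ and needs scores that are accurate uniformly over $\mathcal Y$ (Remark 1). Theorems 2 and 4 show that these costs are unavoidable, and Theorems 1 and 3 determine what can be achieved without them. To our knowledge, formula (1), the staircase and the threshold $(\alpha\beta)^2$ are new.

Several tools are borrowed. Replacing a mixture by a random batch comes from margin theory [12, 13]. Bounding a game by self-play underlies maximal lotteries [14] and the minimax approach to forecasting [15]. The shifting argument in Lemma 1 is that of Motzkin and Straus [16]. Theorem 3 uses Winnow-type updates [17], experts indexed by mistake rounds [18], and Frank–Wolfe steps [19]. Competing with a scaled comparator through an approximation oracle follows [20].

**Limitations.** The hard instances are built for the purpose, and particular problems such as coverage may allow better ratios. The exponent in Theorem 3 is large and depends on $R$. We do not determine the risk exactly at the jumps of the staircase. For black-box learners we determine the threshold, but not the whole curve above it. We treat only maximization and report no experiments.

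## Appendix A: Proofs

We use three standard bounds.

- *Chernoff.* For $\epsilon\in(0,1)$, the average of $s$ i.i.d. variables in $[0,b]$ with mean $z$ lies outside $(1\pm\epsilon/2)z$ with probability at most $2e^{-s\epsilon^2z/(12b)}$.
- *Hoeffding's lemma.* If $X\in[-1,1]$, then $\mathbb Ee^{tX}\le e^{t\mathbb EX+t^2/2}$.
- *Hoeffding's inequality.* A sum of independent variables with ranges of lengths $b_i$ exceeds its mean by $t>0$ with probability at most $e^{-2t^2/\sum b_i^2}$.

### A.1 Proof of Theorem 1

Write $\Lambda=\Lambda_k(a,\psi)$ and $T=m+1$. The following lemma is proved in A.1.1.

**Lemma 1.** *Let $v:\mathcal Y\to(0,\infty)$, and let $y,\hat y_1,\dots,\hat y_k$ be i.i.d. from any distribution $p$ on $\mathcal Y$. Then $\mathbb E\,G_v(y,\hat y)\le\Lambda$.*

In the game of Step 2, the reply $p^{\otimes k}$ to a mixed strategy $p$ holds the payoff to at most $\Lambda$. By the minimax theorem, $\mu_t$ holds it to at most $\Lambda$ against every $y$. Hence $\mathbb E_{P_t}g_t\le\Lambda$.

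Fix any sequence of $T$ pairs with $\alpha$-approximate solutions. Since $|\lambda G_v|\le1/2$, all update factors are positive. Multiplying the normalizing constants gives
$$\mathbb E_{\theta\sim P_1}\prod_{t}(1+\lambda g_t(\theta))=\prod_t(1+\lambda\mathbb E_{P_t}g_t)\le e^{\lambda\Lambda T}.$$
Let $Q=\phi_{true}^{\otimes s}$, so that $\mathrm{KL}(Q\|P_1)=s\Delta$. Changing measure and applying Jensen's inequality, we get
$$\sum_t\mathbb E_{\theta\sim Q}\ln(1+\lambda g_t(\theta))\le\lambda\Lambda T+s\Delta.\tag{4}$$

Fix a round $t$ and a list $\hat y$ with ratio $r$ on $x_t$. Draw $\theta\sim Q$ and put $v=v_{\theta,x_t}$. By the Chernoff bound, the $k+1$ scores of $y_t,\hat y_1,\dots,\hat y_k$ are all within a factor $1\pm\epsilon/2$ of their true values, except with probability at most
$$\zeta=2(k+1)e^{-s\epsilon^2/(12R)}\le\frac{2\delta}{15(k+1)}.$$
When they are, the inequality $(1-\epsilon)(1+\epsilon/2)\le1-\epsilon/2$ gives
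$$u\le\alpha\,\frac{\max_iF(x_t,\hat y_i)}{F(x_t,y_t)}\le r\le1 .$$
Then $G_v(y_t,\hat y)\ge\psi(r)$, and so $\ln(1+\lambda G_v)\ge\lambda\psi(r)/(1+\lambda)$. In all cases,
$$\ln(1+\lambda G_v)\ge\ln(1-\lambda(k+1))\ge-2\lambda(k+1).$$
Therefore
$$\mathbb E_Q\ln\big(1+\lambda G_v(y_t,\hat y)\big)\ge\frac{\lambda\psi(r)}{1+\lambda}-\lambda(2k+3)\zeta .$$

Average over $\hat y\sim\mu_t$, use concavity of the logarithm, and substitute in (4). This yields
$$\frac1T\sum_t\mathbb E_{\mu_t}\psi(r)\le(1+\lambda)\Big(\Lambda+\frac{s\Delta}{\lambda T}+(2k+3)\zeta\Big).$$
Each of the last two terms in the bracket is at most $2\delta/5$, and $\lambda\le\eta/4\le1/4$. So the right side is at most $(1+\eta)\Lambda+\delta$.

Finally, $\mu_t$ depends only on $x_t$ and the earlier pairs. For i.i.d. pairs, the expectation of the left side is therefore the risk of Twin-Solver. ∎

#### A.1.1 Proof of Lemma 1

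Let $E$ be the event that the smallest of the $k+1$ scores is at least $a$ times the largest. If $E$ fails and $y$ has the smallest score, then $u>1$. By exchangeability, $\Pr[u>1]\ge\Pr[E^c]/(k+1)$. Since $\psi\le1$,
$$\mathbb E\,G_v\le\mathbb E[\psi(u)\mathbf 1_E]=:\Pi(p).$$

The function $\Pi$ is a polynomial in $p$ with nonnegative coefficients. Suppose the support of $p$ contains $y'$ and $y''$ with $v(y')<a\,v(y'')$. No monomial of $\Pi$ contains both $p(y')$ and $p(y'')$. Hence $\Pi$ is convex on the segment obtained by moving mass between these two points. At one of its endpoints, $\Pi$ is no smaller and the support is smaller.

Repeating this, we reach a distribution whose scores are all within a factor $a$ of each other. Dividing by the largest score gives a law on $[a,1]$. Thus $\Pi(p)\le\Lambda$ by (1). ∎

### A.2 Proof of Theorem 2

**Levels.** Choose $\nu$ within $\delta/4$ of the supremum in (1). For a prime $N$, let $\mathbb F$ be the field with $N$ elements. Choose levels $(v_i)_{i\in\mathbb F}$ in the support of $\nu$ whose empirical law tends to $\nu$ as $N\to\infty$.

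Let $i_0$ be uniform in $\mathbb F$, and let $(i_1,\dots,i_k)$ be an independent uniform tuple of distinct elements. The law of $(v_{i_0},\dots,v_{i_k})$ tends to $\nu^{\otimes(k+1)}$ in total variation. So we may fix $N\ge\max(k,2/\alpha^2)$ with
$$\mathbb E\,\psi\Big(\alpha\max_{1\le l\le k}v_{i_l}\big/v_{i_0}\Big)\ge\Lambda_k(\alpha,\psi)-\delta/2.\tag{5}$$

**The problem.** Let $\mathcal X=\mathbb F^n$. The solutions are *options* $j\in\mathbb F$ and *keys* $\sigma'\in\mathbb F^n$. A configuration is a triple $c=(\pi,b,z)$, where $\pi$ is a permutation of $\mathbb F$, $b\in\mathbb F^n$ and $z\in\mathbb F$. Set
$$f(x,j,c)=v_{\pi(j)},\qquad f(x,\sigma',c)=\begin{cases}v_{\langle x,\sigma'\rangle}/\alpha&\text{if }\langle b,\sigma'\rangle=z,\\ \alpha/2&\text{otherwise.}\end{cases}$$
All values lie in $[\alpha/2,1/\alpha]$.

Draw a permutation $\pi^*$ and a key $\sigma$ uniformly and independently. Let $\phi_{true}$ be uniform on $\{(\pi^*,b,\langle b,\sigma\rangle):b\in\mathbb F^n\}$. Then $C=N\cdot N!$, which does not depend on $n$.

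For $\sigma'\ne\sigma$, the equality $\langle b,\sigma'\rangle=\langle b,\sigma\rangle$ holds for a $1/N$ fraction of the vectors $b$. Therefore
$$F(x,j)=v_{\pi^*(j)}\in[\alpha,1],\qquad F(x,\sigma)=\frac{v_{\langle x,\sigma\rangle}}\alpha\ge1,\qquad F(x,\sigma')\le\frac\alpha2+\frac1{\alpha N}\le\alpha .$$
So $\sigma$ is always optimal. The demonstrator returns the option $(\pi^*)^{-1}(\langle x,\sigma\rangle)$, whose ratio is exactly $\alpha$.

**The learner's view.** The training inputs and the test input $x$ are linearly dependent with probability at most $\sum_{t=0}^mN^{t-n}\le2N^{m-n}$. Condition on linearly independent inputs and on the learner's coins.

The $m+1$ inner products with $\sigma$ are now independent and uniform, and they are independent of $\pi^*$. Given $\pi^*$ and $\langle x,\sigma\rangle$, the demonstrations are uniform on $\mathbb F^m$. Hence the learner's list is independent of the pair $(\pi^*,\langle x,\sigma\rangle)$.

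Given $\pi^*$ and the demonstrations, $\sigma$ is uniform on $N^{n-m}$ keys. So the list contains $\sigma$ with probability at most $kN^{m-n}$.

Discard the keys from the list and pad it, by a fixed rule, to $k$ distinct options $j_1,\dots,j_k$. If the list did not contain $\sigma$, then
$$r\le\alpha\max_lv_{\pi^*(j_l)}\big/v_{\langle x,\sigma\rangle}.$$
The tuple $(\langle x,\sigma\rangle,\pi^*(j_1),\dots,\pi^*(j_k))$ has the law of $(i_0,\dots,i_k)$. By (5), the risk averaged over $(\pi^*,\sigma)$ is at least
$$\Lambda_k(\alpha,\psi)-\delta/2-(k+2)N^{-n/2}.$$
For large $n$, some fixed $(\pi^*,\sigma)$ gives the theorem. ∎

### A.3 Proof of Corollary 1

**Part 1.** Put $\ell=\ln(\alpha/\rho)$. The loss in (1) equals one exactly when $\ln V_0-\max_{i\ge1}\ln V_i>\ell$.

Divide $[\ln\alpha,0]$ into $q$ intervals of length at most $\ell$. A loss requires $\ln V_0$ to lie in a strictly higher interval than all the other $\ln V_i$. Conversely, $[\ln\alpha,0]$ contains $q$ points with consecutive gaps larger than $\ell$. So $\Lambda_k$ equals the largest probability $p'_q$, over laws on $q$ ordered points, that the first of $k+1$ independent draws is the strict maximum.

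We have $p'_1=0$, and $p'_q\le1/(k+1)$ by symmetry. Writing $t$ for the mass below the top point,
$$p'_{q+1}=\max_{0\le t\le1}\big[(1-t)t^k+t^{k+1}p'_q\big].$$
The maximum is attained at $t=k/((k+1)(1-p'_q))\le1$ and equals $t^k/(k+1)$. Thus $p'_q=p_{q,k}$.

The non-integrality assumption keeps $q$ unchanged when $\alpha$ is decreased slightly, so the two sides of (3) agree. For $\rho>\alpha$, a point mass $\nu$ gives $\Lambda_k=1$.

**Part 2.** For $\psi(r)=\mathbf 1[r<a^2]$ we have $\Lambda_1(a,\psi)=0$. Apply Theorem 1 with $\eta=1$.

**Part 3.** For $V\in[\alpha,1]$ we have $V+\alpha/V\le1+\alpha$. Jensen's inequality and the AM–GM inequality give Kantorovich's bounds
$$1\le\mathbb E[V]\,\mathbb E[1/V]\le\frac{(1+\alpha)^2}{4\alpha}.$$
They are attained by a point mass and by the uniform law on $\{\alpha,1\}$, respectively. Apply (3) to the continuous losses $(1-r)_+$ and $\min\{1,1/(Rr)\}$. Neither truncation is active, since all ratios lie in $[1/R,1]$ and the argument in (1) lies in $[\alpha^2,1]$. ∎

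### A.4 Proof of Theorem 3

Scale so that $B=1$. Then $\mathrm{OPT}(x)\ge1/R$. Put
$$\tau=\frac{\epsilon}{3R},\quad \xi=\frac{\delta\tau^2}{10},\quad M=\Big\lceil\frac{2\ln d}{\tau^2}\Big\rceil,\quad T=\lceil\xi^{-4}\rceil M,\quad s=\Big\lceil\frac{2\ln(1/\xi)}{\tau^2}\Big\rceil .$$
We give an online rule that, on every sequence of $T$ pairs with $\alpha$-approximate solutions, has ratio at least $\gamma^2-\epsilon$ in all but $\delta T$ rounds. Stopping at a uniform round, as in Twin-Solver, then proves the theorem with $m=T-1$.

**Candidates.** For $I\subseteq[T]$, let $w^I_1$ be the all-ones vector, and define
$$z_t^I=O(x_t,w_t^I),\qquad g_t^I=\beta\mathcal K(x_t,y_t)-\mathcal K(x_t,z_t^I).$$
If $t\in I$, set $w^I_{t+1}(c)=w^I_t(c)e^{\tau g_t^I(c)}$. Otherwise set $w^I_{t+1}=w^I_t$. The candidate $z_t^I$ depends on $I$ only through $I\cap[t-1]$, and it can be computed before $y_t$ is seen.

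**Lemma 2.** *There is $I^*$ with $|I^*|\le M$ such that $F(x_t,z_t^{I^*})\ge\beta F(x_t,y_t)-\tau$ for all $t\notin I^*$.*

**Hedging.** An *expert* is a pair $e=(I,\theta)$ with $|I|\le M$ and $\theta\in\mathcal C^s$. Let $\bar\theta$ be the empirical distribution of $\theta$. For $p\in[0,1]^d$, put
$$\ell_{t,e}(p)=\Big(\big\langle\bar\theta,\ \gamma\mathcal K(x_t,z_t^I)-p\big\rangle-\tau\Big)_+^2\in[0,1].$$
Let $P_1$ be uniform on the experts, and write $\Phi_t=\mathbb E_{e\sim P_t}\ell_{t,e}$.

**Lemma 3.** *With $\lceil\xi^{-1}\ln(1/\xi)\rceil$ further oracle calls, one can find a lottery $\mu_t$ whose mean vector $p_t=\mathbb E_{y\sim\mu_t}\mathcal K(x_t,y)$ satisfies $\Phi_t(p_t)\le\Phi_t(\beta\mathcal K(x_t,y))+2\xi$ for every $y\in\mathcal Y$.*

The learner plays $\mu_t$. It then sets $P_{t+1}(e)\propto P_t(e)\exp(\xi h_{t,e})$, where
$$h_{t,e}=\ell_{t,e}(p_t)-\ell_{t,e}(\beta\mathcal K(x_t,y_t))\in[-1,1].$$

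Let $H$ be the logarithm of the number of experts. Since $\xi\le1/90$,
$$H\le M\big(1+\ln(T/M)\big)+s\ln d\le M\big(3+5\ln(1/\xi)\big)\le\xi^2T .$$
The middle bound gives the stated number of queries and operations.

Lemma 3 gives $\mathbb E_{P_t}h_{t,e}\le2\xi$. By Hoeffding's lemma, the total unnormalized weight grows by a factor of at most $\exp(2.5\xi^2)$ per round. So every expert satisfies
$$\sum_th_{t,e}\le H/\xi+2.5\,\xi T\le3.5\,\xi T.\tag{6}$$

**The true objective.** Average (6) over $e=(I^*,\theta)$ with $\theta\sim\phi_{true}^{\otimes s}$, and write $z_t=z_t^{I^*}$. Since $y_t$ is $\alpha$-approximate, $\gamma F(x_t,z_t)-\beta F(x_t,y_t)\le0$. Hoeffding's inequality therefore gives
$$\mathbb E_\theta\,\ell_{t,e}(\beta\mathcal K(x_t,y_t))\le\exp(-s\tau^2/2)\le\xi .$$
Applying Jensen's inequality to $\mathbb E_\theta\,\ell_{t,e}(p_t)$, we obtain
$$\sum_t\big(\gamma F(x_t,z_t)-F(x_t,\mu_t)-\tau\big)_+^2\le4.5\,\xi T .$$

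Hence $F(x_t,\mu_t)<\gamma F(x_t,z_t)-2\tau$ in at most $4.5\,\xi T/\tau^2\le\delta T/2$ rounds. Also $|I^*|\le M\le\delta T/2$. In every other round, Lemma 2 gives
$$F(x_t,\mu_t)\ge\gamma\big(\gamma\,\mathrm{OPT}(x_t)-\tau\big)-2\tau\ge(\gamma^2-\epsilon)\,\mathrm{OPT}(x_t).\qquad∎$$

#### A.4.1 Proof of Lemma 2

Build $I^*$ in order of time, inserting $t$ exactly when $\langle\phi_{true},g_t^{I^*}\rangle>\tau$. Then the required inequality holds outside $I^*$.

Drop the superscript. The oracle guarantees $\langle w_t,g_t\rangle\le0$, and $g_t\in[-1,1]^d$. By Hoeffding's lemma, each update multiplies $\|w_t\|_1$ by at most $e^{\tau^2/2}$. Consequently
$$\tau^2|I^*|\le\sum_c\phi_{true}(c)\ln w_{T+1}(c)\le\ln\|w_{T+1}\|_1\le\ln d+\tau^2|I^*|/2 .$$
This gives $|I^*|\le M$. ∎

#### A.4.2 Proof of Lemma 3

The function $\Phi_t$ is convex and differentiable, and $-\nabla\Phi_t\ge0$. Since $u\mapsto u_+^2$ has a $2$-Lipschitz derivative,
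$$\Phi_t(p+b)\le\Phi_t(p)+\langle\nabla\Phi_t(p),b\rangle+\|b\|_\infty^2 .$$

Start at $p=\mathcal K(x_t,z_t^\emptyset)$. Repeatedly compute $z=O(x_t,-\nabla\Phi_t(p))$ and replace $p$ by $(1-\xi)p+\xi\mathcal K(x_t,z)$. Every iterate is the mean vector of an explicit lottery.

Fix $y$ and put $p^\circ=\beta\mathcal K(x_t,y)$. The oracle guarantee and convexity give
$$\langle\nabla\Phi_t(p),\mathcal K(x_t,z)-p\rangle\le\langle\nabla\Phi_t(p),p^\circ-p\rangle\le\Phi_t(p^\circ)-\Phi_t(p).$$
So one step takes the gap $D=\Phi_t(p)-\Phi_t(p^\circ)$ to at most $(1-\xi)D+\xi^2$. The initial gap is at most $1$. After $j$ steps it is at most $(1-\xi)^j+\xi$, which proves the lemma. ∎

### A.5 Proof of Theorem 4

Put
$$N=\lceil4/\epsilon\rceil,\qquad L=\lceil4/\gamma^2\rceil,\qquad\kappa=\min\{\epsilon/2,\gamma(1-\gamma)\},\qquad h=\lfloor\kappa n\rfloor .$$

**The instances.** Inputs are uniform on $\{0,1\}^n$. Let $\Omega=[n]\times[L]$ and $\mathcal C=[N]\times\Omega$. Draw the following uniformly and independently:

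- $b^*\in[N]$ and $\sigma\in[L]^n$;
- for every input $x$, an index $J(x)\in[N]$ and a nonzero string $Z(x)\in\{0,1\}^n$.

Let $S=\{(i,\sigma_i):i\in[n]\}$, and let $\phi_{true}$ be uniform on $\{b^*\}\times S$. Then $C=NL$.

There are three kinds of solution. Their values on input $x$ in configuration $(b,\omega)$ are as follows.

- An *option* $(j,z)\in[N]\times\{0,1\}^n$ has base value $1$ if $j=b$, and $\gamma$ otherwise. For the single option $(J(x),Z(x))$, the base value is divided by $\beta$.
- A *set* $U\subseteq\Omega$ with $|U|\le h$ has value $\gamma+\mathbf 1[\omega\in U]/\gamma$.
- A *key* $\sigma'\in[L]^n$ has value $1/\gamma$ if $\sigma'=\sigma$, $J(x)=b^*$ and $\omega\in S$. Otherwise it has value $\gamma/2$.

All values lie in $[\gamma/2,2/\gamma]$. The true value of any set is at most $\gamma+\kappa/\gamma\le1$.

The demonstration is $(J(x),Z(x))$. If $J(x)=b^*$, its true value is $1/\beta$ and $\mathrm{OPT}(x)=1/\gamma$. Otherwise its true value is $\alpha$ and $\mathrm{OPT}(x)=1$. Its ratio is $\alpha$ in both cases.

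**The oracle.** Normalize a nonzero query $w$ to a distribution, and let $\bar w$ be its marginal on $\Omega$. The zero query receives a fixed answer. The set $U_w=\{\omega:\bar w(\omega)>1/h\}$ has at most $h$ elements. Call $w$ *revealing* if $\bar w(S\setminus U_w)>\gamma^2/2$.

The *default answer* to $w$ is a best solution among the sets and the options $(j,0)$, with fixed tie-breaking. It does not depend on the hidden variables. If $w$ is not revealing, the default answer is a $\beta$-approximation. Indeed, $(j,z)$ has at most $1/\beta$ times the value of $(j,0)$, and every key has value at most
$$\gamma/2+\bar w(S)/\gamma\le\gamma+\bar w(U_w)/\gamma=F(x,U_w,w).$$

The oracle gives the default answer to queries that are not revealing, and an optimal solution to the others. The query $\phi_{true}$ is revealing, because $U_{\phi_{true}}$ is empty. If $\beta\le\alpha$, we may let the oracle answer that query with the demonstration.

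For fixed $w$ and random $\sigma$, the mass $\bar w(S\setminus U_w)$ is a sum of $n$ independent terms with total mean at most $1/L\le\gamma^2/4$. The $i$th term lies in an interval $[0,a_i]$, where $a_i\le1/h$ and $\sum_ia_i\le1$. So $\sum_ia_i^2\le1/h$, and Hoeffding's inequality gives
$$\Pr_\sigma[w\text{ is revealing}]\le e^{-h\gamma^4/8}.\tag{7}$$

**A simulated run.** Let $x$ be the test input. We may assume that the learner evaluates, at $x$, every solution in its lottery. It then uses at most $W=3\cdot2^{c_0n}$ samples and queries in total. The test input occurs among the training inputs with probability at most $W2^{-n}$. Condition on inputs for which it does not.

Run the learner on the real samples, but answer its queries as follows:

- oracle calls receive default answers;
- keys evaluate to $\gamma/2$;
- options at $x$ evaluate to their base values;
- all other evaluations are truthful.

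This run depends only on the learner's coins and on $(J(x'),Z(x'))$ for $x'\ne x$. It is therefore independent of $(b^*,\sigma,J(x),Z(x))$.

Call the simulated run *clean* if it makes no revealing query, never evaluates the key $\sigma$, and never evaluates at $x$ an option with $z=Z(x)$. A clean run coincides with the real one. By independence and (7), the run fails to be clean with probability at most
$$W\big(e^{-h\gamma^4/8}+L^{-n}+(2^n-1)^{-1}\big).$$
For small enough $c_0$, both this bound and $W2^{-n}$ are $o(1)$.

**The ratio.** Let $\mu$ be the lottery of the simulated run. Its expected mass on options with first coordinate $b^*$ is at most $1/N\le\epsilon/4$. So this mass is at most $\epsilon/2$ with probability at least $1/2$. Given $\mu$ and $b^*$, the event $J(x)=b^*$ has probability $1/N$.

If both events occur and the run is clean, then $\mathrm{OPT}(x)=1/\gamma$ and $F(x,\mu)\le\gamma+\kappa/\gamma+\epsilon/2$. Hence
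$$r\le\gamma^2+\kappa+\epsilon/2\le\gamma^2+\epsilon .$$
This happens with probability at least $1/(2N)-o(1)\ge\epsilon/10-o(1)$, averaged over the instances. For large $n$, some fixed instance gives the theorem. ∎
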